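# SMGO Revisited: A Midpoint-Convexity Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box optimizer that chooses its test points from a finite list of candidates risks overlooking part of the search space. In the Set Membership Global Optimization (SMGO) algorithm of Sabug, Ruiz and Fagiano, the exploration candidates are the midpoints of earlier samples. Their main theorem states that the best sampled value nevertheless converges to the global minimum. A short, self-contained proof is given here. One inequality and compactness show that the closure of the samples is closed under taking midpoints. It is therefore convex, and equals the search polytope. The same inequality yields an explicit bound on the optimality gap.

## 1. Introduction

When a cost function is accessible only through experiments or simulations, an optimizer has to divide its evaluations between refining the best known point and visiting new regions. Global convergence is usually established by showing that the samples become dense [3]. This is harder when, to save computation, the algorithm considers only a few candidates built from its own past samples.

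SMGO [1] is an algorithm of this kind. The proof of its convergence theorem [1, Theorem 1] rests on four lemmas. A volume argument shows that exploitation must be interrupted, a half-space lemma locates a sample in a useful direction, and a third lemma bounds the uncertainty from below. The fourth and longest derives density, using a sequence of empty half-balls, a ranking of the midpoints, a second volume argument and a directional derivative. It twice passes from the strict decrease of a distance to its convergence to zero, which needs further justification. The later method SMGO-Δ [2] has its own convergence proof, but that proof relies on additional candidates and on a reward for a candidate's age. We know of no other proof for SMGO itself.

Shorter arguments exist for methods that compare the next sample with every point of the domain. For expected improvement, Vazquez and Bect [4] observe that compactness forces new samples close to old ones, so that the largest value of the selection criterion becomes small. Pronzato and Zhigljavsky [5] analyze relaxed greedy packing, in which each new point is, up to a constant factor, as far from the earlier ones as possible. We borrow both ideas. For SMGO, however, they give information only about midpoints, which are not known beforehand to fill the domain.

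Our observation is that this information suffices, by the classical fact that a closed, midpoint-convex set is convex. There is then no need to follow how the samples approach a given point. The contributions are:

- A proof of [1, Theorem 1] from one short lemma, with no half-spaces, half-balls, rankings, volumes or derivatives.
- An example showing that the exploitation parameter must be positive, as the original proof tacitly assumes.
- As a by-product, an explicit $O(N^{-1/D})$ bound on the optimality gap after $N$ evaluations in dimension $D$.

Sections 2 and 3 recall the problem and the algorithm. Section 4.1 contains the whole convergence proof, Section 4.2 gives the rate, and Section 5 concludes.

## 2. Problem Statement

Let $\mathcal X\subset\mathbb R^D$ be a compact convex polytope with more than one point, and let $f_o:\mathcal X\to\mathbb R$. The samples are $x_1,x_2,\ldots\in\mathcal X$, of which the first $n_0$ are given. The norm is Euclidean. The assumptions are those of [1].

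**Assumption 1.** The function $f_o$ is Lipschitz, with a constant $\gamma_o$ that the algorithm does not know.

**Assumption 2.** Evaluations are exact: $z_i=f_o(x_i)$.

**Assumption 3.** Every vertex of $\mathcal X$ is among $x_1,\ldots,x_{n_0}$.

Write $z^*=\min_{\mathcal X}f_o$ and $z_n^*=\min_{i\le n}z_i$, and let $x_n^*$ be a sample attaining $z_n^*$.

**Problem 1.** Show that the samples generated by SMGO satisfy
$$\forall\epsilon>0\quad\exists n_\epsilon<\infty:\qquad z^*_{n_\epsilon}\le z^*+\epsilon .$$

## 3. The SMGO Algorithm

The algorithm has two parameters, $\mu>1$ and $\alpha\in(0,1)$; the value $\alpha=0$ is discussed in Section 3.4. At each iteration $n\ge n_0$ it attempts exploitation, and explores if the attempt fails. Ties may be broken in any way.

### 3.1. Preliminaries: Lipschitz estimate and cost bounds

The estimate $\gamma_n$ is the largest slope observed between two of the first $n$ samples. Since the algorithm divides by $\gamma_n$, a positive initial value must be used if the starting data show no positive slope (compare [1, Section 3.1] and [2, Section 3.1]). We need only that
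$$\gamma_n>0,\qquad |z_i-z_j|\le\gamma_n\|x_i-x_j\|\quad(i,j\le n).\tag{1}$$
The lower bound, upper bound and uncertainty are
$$
\begin{aligned}
\underline z_n(x)&=\max_{k\le n}\big(z_k-\mu\gamma_n\|x-x_k\|\big),\\
\overline z_n(x)&=\min_{k\le n}\big(z_k+\mu\gamma_n\|x-x_k\|\big),\\
\lambda_n(x)&=\overline z_n(x)-\underline z_n(x).
\end{aligned}\tag{2}
$$

### 3.2. Exploitation (Mode $\theta$)

Each sample $x_i\ne x_n^*$, $i\le n$, gives a candidate
$$y_i=x_n^*+\frac12\Big(1-\frac{s_i}{\mu\gamma_n}\Big)(x_i-x_n^*),\qquad s_i=\frac{z_i-z_n^*}{\|x_i-x_n^*\|}.$$
It lies in $\mathcal X$, since $0\le s_i\le\gamma_n$. Among the candidates $y$ satisfying
$$\underline z_n(y)=z_n^*-\mu\gamma_n\|y-x_n^*\|,\tag{3}$$
one with the least $\underline z_n(y)$ is selected. It becomes $x_{n+1}$ if
$$\underline z_n(y)\le z_n^*-\alpha\gamma_n.\tag{4}$$

**Remark 1.** Some candidate always satisfies (3) [1, Lemma 1]. The convergence proof does not use this, but the check is brief. Put $t_i=\|y_i-x_n^*\|$, and let $y$ be a candidate attaining $t=\min_i t_i$. For each sample $x_j\ne x_n^*$,
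$$z_j-\mu\gamma_n\|y-x_j\|\le z_j-\mu\gamma_n\big(\|x_j-x_n^*\|-t\big)=z_n^*-\mu\gamma_n(2t_j-t)\le z_n^*-\mu\gamma_nt .$$
Hence $x_n^*$ attains the maximum defining $\underline z_n(y)$.

### 3.3. Exploration (Mode $\psi$)

If (4) fails, $x_{n+1}$ is a maximizer of $\lambda_n$ over the set of midpoints
$$M_n=\big\{\tfrac12(x_i+x_j):\ i,j\le n\big\}.$$

### 3.4. On the range of $\alpha$

The description of the algorithm in [1] allows $\alpha\in[0,1)$. The proof there removes balls of radius $\alpha/\mu$, and so needs $\alpha>0$. No proof can avoid this restriction, because convergence fails for $\alpha=0$, whatever the value of $\mu>1$.

Take $\mathcal X=[0,1]$, the starting samples $0$ and $1$, and
$$f_o(x)=\min\{x,\ 10|x-\tfrac45|-1\}.$$
Then $z^*=-1$, while $f_o(x)=x$ on $E=[0,\frac12]\cup\{1\}$. As long as all samples lie in $E$, we have $x_n^*=0$ and $\gamma_n=s_i=1$. Every candidate $y_i=\frac12(1-1/\mu)x_i$ then lies in $E$ as well. For $\alpha=0$, condition (3) implies (4), so by Remark 1 a candidate is always accepted. The samples never leave $E$, and $z_n^*=0$ for all $n\ge n_0$.

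## 4. Theoretical Properties

Denote the distance to the first $n$ samples, and its value at the next sample, by
$$d_n(x)=\min_{k\le n}\|x-x_k\|,\qquad \rho_n=d_n(x_{n+1}).$$

### 4.1. Convergence

The lemma says that SMGO samples close to an old sample only when every midpoint is close to an old sample. Its estimate (6) is that of [1, Lemma 4], proved again here.

**Lemma 1.** *If $n\ge n_0$ and $\rho_n<\alpha/\mu$, then*
$$d_n(m)\le\frac{\mu}{\mu-1}\,\rho_n\qquad\text{for every } m\in M_n .$$

*Proof.* Choose $k\le n$ with $\|x_{n+1}-x_k\|=\rho_n$. By (2),
$$\underline z_n(x_{n+1})\ge z_k-\mu\gamma_n\rho_n,\qquad \overline z_n(x_{n+1})\le z_k+\mu\gamma_n\rho_n .$$
The first inequality gives $\underline z_n(x_{n+1})>z_n^*-\alpha\gamma_n$. Thus $x_{n+1}$ violates (4), and was chosen by exploration. Consequently,
$$\lambda_n(m)\le\lambda_n(x_{n+1})\le2\mu\gamma_n\rho_n.\tag{5}$$
Now let the indices $a$ and $b$ attain $\overline z_n(m)$ and $\underline z_n(m)$, respectively, and put $\ell=\|m-x_a\|+\|m-x_b\|$. By (1) and the triangle inequality, $z_a-z_b\ge-\gamma_n\ell$. Hence
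$$\lambda_n(m)=z_a-z_b+\mu\gamma_n\ell\ \ge\ (\mu-1)\gamma_n\ell\ \ge\ 2(\mu-1)\gamma_nd_n(m).\tag{6}$$
Comparing (5) with (6) gives the claim. ∎

**Theorem 1.** *Under Assumptions 1–3, the samples of SMGO are dense in $\mathcal X$, and for every $\epsilon>0$ there is $n_\epsilon<\infty$ with $z^*_{n_\epsilon}\le z^*+\epsilon$.*

*Proof.* First, $\rho_n\to0$. Indeed, given $r>0$, cover $\mathcal X$ by finitely many sets of diameter less than $r$. If $\rho_n\ge r$, then $x_{n+1}$ is the first sample in one of these sets, and this can happen only finitely often.

Let $K\subseteq\mathcal X$ be the closure of the set of all samples. The midpoint $m$ of any two samples belongs to $M_n$ for all large $n$. By Lemma 1, $d_n(m)\to0$, so $m\in K$. Passing to limits, $K$ contains the midpoint of any two of its points.

By repeated halving, $K$ contains $(1-t)p+tq$ for all $p,q\in K$ and all dyadic $t\in[0,1]$. Being closed, $K$ is convex. It contains the vertices of $\mathcal X$, so $K=\mathcal X$.

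Finally, $f_o$ is continuous and the samples are dense, so $\inf_i z_i=z^*$. ∎

**Remark 2.** The function $f_o$ enters only in the last line, so Assumption 1 can be weakened to continuity. The proof also allows any estimates satisfying (1), bounded or not, and any exploitation rule whose accepted points lie in $\mathcal X$ and satisfy (4).

### 4.2. Optimality gap

This subsection is not needed for Theorem 1. It obtains a rate from Lemma 1 by using the fact that a set which nearly contains its midpoints is close to its convex hull. Such estimates go back to the theory of approximately convex functions of Hyers and Ulam [6], and Dilworth, Howard and Roberts [7] give sharp constants. We prove the crude version that we use.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\mathcal X$ lie in a ball of radius $R$. If $0<r\le\alpha/\mu$ and $N\ge n_0+(1+2R/r)^D$, then*
$$z_N^*-z^*\le 2\lceil\log_2(D+1)\rceil\,\frac{\mu}{\mu-1}\,\gamma_o\,r .$$
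*In particular, $z_N^*-z^*=O(N^{-1/D})$.*

*Proof.* The points $x_{n+1}$ with $\rho_n\ge r$ are at least $r$ apart. The open balls of radius $r/2$ around them are disjoint and lie in a ball of radius $R+r/2$, so there are at most $(1+2R/r)^D$ such points. Hence $\rho_n<r$ for some $n$ with $n_0\le n\le N$. Fix this $n$.

Put $\eta=\mu r/(\mu-1)$. By Lemma 1, $d_n\le\eta$ on $M_n$. For $u,v\in\mathcal X$, comparing their midpoint with the midpoint of their nearest samples gives
$$d_n\big(\tfrac12(u+v)\big)\le\tfrac12d_n(u)+\tfrac12d_n(v)+\eta.\tag{7}$$

Let $w$ maximize $d_n$ on a segment in $\mathcal X$, and let $p$ be an endpoint nearest to $w$. Then $2w-p$ lies on the segment, and (7) with $u=p$, $v=2w-p$ yields $d_n(w)\le d_n(p)+2\eta$. So along any segment, $d_n$ exceeds its larger endpoint value by at most $2\eta$.

A convex combination of at most $2^k$ vertices lies on a segment joining two convex combinations of at most $2^{k-1}$ vertices. Since $d_n$ vanishes at the vertices, induction gives $d_n\le2k\eta$ at all such combinations. By Carathéodory's theorem, every point of $\mathcal X$ is a convex combination of at most $D+1$ vertices. A global minimizer is therefore within $2\lceil\log_2(D+1)\rceil\eta$ of one of the first $n$ samples. Assumption 1 and $z_N^*\le z_n^*$ give the bound.

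For the last assertion, take $r=2R/\big((N-n_0)^{1/D}-1\big)$, which lies in $(0,\alpha/\mu]$ for large $N$. ∎

## 5. Conclusions and Further Work

The convergence of SMGO follows from three facts. Compactness forces new samples close to old ones. The selection rule permits this only when all midpoints are close to old samples. A closed set containing the vertices and its own midpoints contains the whole polytope.

Like [1, Theorem 1], our results concern the algorithm with sampled vertices and exactly computed bounds. The implementation variants of [1, Section 5], with estimated vertex values or cached bounds, are not treated here. It would be useful to know whether a version of Lemma 1 holds for them.
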